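# A Short Proof of the Sparks of Array-Code Matrices with Column Weight Two and Three

Claude

*Autonomous unpublished manuscript*

***Abstract*—Liu and Xia showed that, for an odd prime $q$, the parity-check matrices $H(2,q)$ and $H(3,q)$ of array codes have *spark* 4 and 6. We give a short self-contained proof, valid for every odd $q\ge3$. A column of $H(3,q)$ records the tail, midpoint and head of an arrow in $\mathbb Z_q$. The two orientations of a triangle therefore give six dependent columns, and a count of signs shows that fewer cannot be dependent. The proof uses no result on girth or minimum distance and no calculation with column indices. We also prove directly the two accompanying lower bounds on the spark of a binary matrix, one from its column weight and girth (when the girth is at least 6) and one from the minimum distance of its code.**

## I. Introduction

In *compressed sensing*, a signal $\boldsymbol x\in\mathbb R^n$ with at most $k$ nonzero entries is to be recovered from $H\boldsymbol x$, where $H$ is an $m\times n$ *measurement matrix*. The measurements distinguish all such signals exactly when $spark(H)>2k$. Here, following Donoho and Elad [1],

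$$spark(H)\triangleq\min\{\|\boldsymbol w\|_0:\ \boldsymbol w\in\mathbb R^n,\ H\boldsymbol w=\boldsymbol 0,\ \boldsymbol w\ne\boldsymbol 0\},\tag{1}$$

where $\|\boldsymbol w\|_0$ counts the nonzero entries of $\boldsymbol w$ and $\min\emptyset=\infty$.

Liu and Xia [2] proposed measuring with the parity-check matrices $H(r,q)$ of *array codes* [3], [4]. Their main theorem [2, Th. 3] states that $spark(H(2,q))=4$ and $spark(H(3,q))=6$ for every odd prime $q$. They obtain the lower bounds in two ways. One uses the girth of these matrices and a nullspace inequality [5, Th. 3], whose proof has four cases. The other passes from real to binary dependencies and uses the minimum distances found in [6]. A third way is to combine the girth with the double count in [7, Th. 1]. For the upper bounds, Liu and Xia list the coordinates of two null vectors, modelled on the stopping sets of [6], and leave the verification to the reader.

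In this paper, we label each column by its *first and last* nonzero positions and regard it as an arrow from one to the other. Both halves of the theorem can then be read off. Reversing a triangle preserves its tails, midpoints and heads, which gives the upper bound. Any two of these three data determine an arrow, which is all that the lower bound needs. The whole argument consists of formula (3) and the proof of Theorem 3, and it applies to every odd $q\ge3$. We also prove the two general lower bounds of [2], keeping the numbering of that paper. Theorem 3 depends on neither of them.

Several ingredients have earlier sources. Writing columns as arithmetic progressions is due to Yang and Helleseth [8]; see [9, Sec. II]. The count of signs is Rényi's argument in tomography [10], reproduced in [11, Th. 2.1], and the same idea underlies [7, Th. 1]. The dependent sets are the familiar rectangle and hexagon of discrete tomography [11, Sec. 2]. Our contribution is the simplification: the arrow labelling makes the dependence evident by symmetry and removes the need for any outside result.

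## II. Array Codes

Let $q\ge3$ be odd, and let $\boldsymbol e_x$, $x\in\mathbb Z_q$, be the standard basis of $\mathbb R^q$. Let $P$ be the cyclic shift $P\boldsymbol e_x=\boldsymbol e_{x-1}$. For $1\le r\le q$, the array code has parity-check matrix

$$H(r,q)=\big(P^{ij}\big)_{0\le i<r,\ 0\le j<q}.\tag{2}$$

This is the matrix of [2, Eq. (8)], except that $q$ need not be prime. Indices start from 0. Column $x$ of *block-column* $j$ has a single 1 in *block-row* $i$, at position $x-ij$.

Let $r=2$ or $3$. The first and last positions are $u=x$ and $v=x-(r-1)j$. Since $q$ is odd, each pair $(u,v)\in\mathbb Z_q^2$ belongs to exactly one column. We call this column the *arrow* $[u\to v]$, allowing $u=v$. Thus

$$[u\to v]=\begin{pmatrix}\boldsymbol e_u\\ \boldsymbol e_v\end{pmatrix}\ \ (r=2),\qquad [u\to v]=\begin{pmatrix}\boldsymbol e_u\\ \boldsymbol e_{(u+v)/2}\\ \boldsymbol e_v\end{pmatrix}\ \ (r=3).\tag{3}$$

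We call $u$ the *tail*, $v$ the *head*, and $(u+v)/2\in\mathbb Z_q$ the *midpoint*.

## III. Sparks of Measurement Matrices Based on Array Codes

Given a nonzero real vector $\boldsymbol w$ with $H\boldsymbol w=\boldsymbol 0$, call column $c$ *positive* if $w_c>0$ and *negative* if $w_c<0$. For a binary matrix $H$, the equation of each row gives the following rule.

> $(*)$ If a positive or negative column has a 1 in some row, then a column of the opposite sign has a 1 in that row.

### A. Two Lower Bounds for Binary Matrices

The *Tanner graph* of a binary matrix joins column $c$ to row $f$ when the $(f,c)$ entry is 1. The *girth* is the length of a shortest cycle in this graph.

*Theorem 1 ([2, Th. 1]):* Let $H$ be a binary matrix with finite girth $g\ge6$, in which every column has weight at least $r\ge1$. Then, with $0^0=1$,

$$spark(H)\ge2\sum_{i=0}^{s}(r-1)^i,\qquad s\triangleq\Big\lfloor\frac{g-6}{4}\Big\rfloor+1.\tag{4}$$

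*Proof:* Fix a nonzero null vector and a positive or negative column $c_0$. Consider the non-backtracking walks $c_0,f_1,c_1,\dots,f_k,c_k$ in the Tanner graph whose columns alternate in sign. There is one for $k=0$. By $(*)$, for $k\ge1$ there are at least

$$r(r-1)^{k-1}=(r-1)^k+(r-1)^{k-1}.$$

Distinct walks with $k\le s$ end at distinct columns, since otherwise their union would contain a cycle of length at most $4s<g$. Taking $k=s,s-2,\dots$ therefore gives at least $\sum_{i=0}^s(r-1)^i$ columns of one sign. Starting from a column of sign opposite to $c_0$, which exists by $(*)$, gives the same bound for the other sign. ■

*Remark 1:* The tree of walks goes back to Tanner [12], and the grouping of alternate levels appears in [5]. That proof sums the entries of $\boldsymbol w$ over the levels to compare $\|\boldsymbol w\|_1$ with $\|\boldsymbol w\|_\infty$. For the spark, signs suffice. No cases arise, and the column weights need not be equal.

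*Theorem 2 ([2, Th. 2]):* If the binary code with parity-check matrix $H$ has minimum distance $d$, then $spark(H)\ge d$.

*Proof:* We use the standard comparison of minors. Any $k<d$ columns are independent over $\mathbb F_2$, so they have an odd $k\times k$ minor. This minor is nonzero, so they are independent over $\mathbb R$. ■

### B. Exact Values for Column Weight Two and Three

*Theorem 3 ([2, Th. 3] for prime $q$):* For every odd $q\ge3$, the matrices in (2) satisfy

$$spark(H(2,q))=4,\qquad spark(H(3,q))=6.$$

*Proof:* For $r=2$, we have

$$[0\to1]+[1\to0]=[0\to0]+[1\to1],\tag{5}$$

because both sides have the same tails and the same heads. For $r=3$, we have

$$[0\to1]+[1\to2]+[2\to0]=[1\to0]+[2\to1]+[0\to2],\tag{6}$$

because on either side each vertex of the triangle is a tail once and a head once, and reversing an arrow keeps its midpoint. The arrows in each identity are distinct, so the spark is at most $2r$.

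Conversely, any two of tail, midpoint and head determine an arrow, so distinct columns share at most one 1. Given a nonzero null vector, take a positive or negative column. By $(*)$, each of its $r$ ones is shared with a column of the opposite sign, and these $r$ columns are distinct. Starting again from one of them gives $r$ columns of the original sign. Hence the spark is at least $2r$. ■

*Remark 2:* For prime $q$, Theorem 3 also holds for the general array matrices $(P^{a_ij})$ of [4], where the $a_i$ are distinct modulo $q$. The positions in a column are now $p_i=x-a_ij$, and the first and last again range over all pairs. This settles $r=2$. For $r=3$,

$$p_1=\lambda p_0+\mu p_2,\qquad \lambda=\frac{a_2-a_1}{a_2-a_0}\ne0,\quad \mu=\frac{a_1-a_0}{a_2-a_0}\ne0.$$

Relabelling the rows of the two outer block-rows by $u=2\lambda p_0$ and $v=2\mu p_2$ turns the columns into those of (3).

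*Remark 3:* Moving every column from block-column $j$ to block-column $j+h$ shifts the positions in block-row $i$ by $-ih$. This only permutes rows, so it preserves dependencies. For $h=(q+1)/2$, it carries (6) to the null vector listed in [2]. Counting coordinates from 1, that vector has

$$+1\ \text{ at }\ 1,\ 2,\ \tfrac{q^2+3q+6}{2},\qquad -1\ \text{ at }\ q+2,\ q+3,\ \tfrac{q^2-q+2}{2}.$$

Thus the triangle explains these indices. For $q=3$, the third index is 12 and must be reduced modulo 9, whereas (6) needs no adjustment.

### C. Shortened Array Codes

Identity (6) holds with any three distinct vertices in place of $0,1,2$. This freedom also gives the spark of some matrices obtained by deleting block-columns.

*Example 1:* Let $q\ge5$ be odd. In $H(3,q)$, the arrow $[u\to v]$ lies in block-column $(u-v)/2$. The two orientations of the triangle $0,2,4$ therefore use only block-columns $\pm1,\pm2$. The shift $h=2$ moves these to $0,1,3,4$. Deleting columns cannot decrease the spark, so every shortening of $H(3,q)$ that keeps these four block-columns has spark exactly 6.

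Both submatrices of $H(3,29)$ compared in [2, Example 4], of girth 6 and 8, keep these block-columns. They therefore have the same spark, although their simulated recovery rates differ.

## IV. Conclusions

For odd $q\ge3$, the columns of $H(2,q)$ and $H(3,q)$ are arrows in $\mathbb Z_q$. Their sparks, 4 and 6, follow from the identities (5) and (6) and the cancellation rule $(*)$. Iterating the same rule proves the girth bound for binary matrices of girth at least 6. For prime $q$ and $4\le r\le q$, the count of signs still gives $spark(H(r,q))\ge2r$, but the argument here does not determine the exact value.
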